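\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[english]{babel}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\GD}{\Gamma^{\Delta}}
\newcommand{\GT}{\Gamma^{\Theta}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uu}{\underline{u}}

\begin{document}

\title{A Short Proof of the Optimality Theorems for Static State-Feedback Design with Limited Model Information for Fully-Actuated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Farokhi, Langbort, and Johansson on control design from local model information. The plants are networks of fully-actuated discrete-time linear subsystems with no isolated node, the cost is quadratic and separable, and the controllers are static state feedbacks whose structure contains that of the plant. If the plant graph has no sink, the deadbeat strategy minimizes the competitive ratio among communication-less design methods and is undominated. If there are sinks, a modified strategy dominates it, is itself undominated, and minimizes the ratio under the same graph conditions as in the original work. The proofs rest on one inequality, obtained by letting a coupling coefficient and an input gain of a downstream subsystem grow together. They need no classification of design methods, no stability analysis, and no estimate of a Riccati solution.
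\end{abstract}

\section{Introduction}
The local controllers of a large interconnected plant are often designed by different people, each of whom knows the model of one subsystem only. A design method that works under this restriction is called communication-less. One would like to know how much performance such a method must give up, and which method gives up the least.

Langbort and Delvenne~\cite{LD} made these questions precise through the notions of competitive ratio and domination. For fully connected scalar subsystems with identity input matrix, they showed that the deadbeat strategy attains the smallest possible ratio, which is two, and is undominated. Farokhi, Langbort, and Johansson~\cite{FLJ} treated subsystems of any order, general interconnection graphs, and block-diagonal input matrices with singular values at least $\epsilon$. Their main result says that, when the controller may use every link of the plant graph and this graph has no sink, the deadbeat strategy is an undominated minimizer of the ratio, with value $1+1/\epsilon^2$. For graphs with sinks they found a better strategy. Related studies change the problem by considering dynamic controllers~\cite{dynamic}, disturbances~\cite{disturbance}, random parameters~\cite{stochastic}, or adaptation~\cite{adaptive}. We know of no proof of the theorems of~\cite{FLJ} simpler than the original one.

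That proof uses a different argument for each conclusion. The upper bound on the ratio comes from an eigenvalue estimate for the Riccati equation~\cite{Komaroff}. The lower bound for graphs without sinks uses a cycle in the graph, the stability of a characteristic polynomial, and the extraction of a subsequence. The domination results are proved by splitting the set of design methods into three or four classes and excluding these one at a time.

In this paper, we derive the lower bounds and the domination results from a single inequality. Suppose that a communication-less method never costs more than $c$ times the deadbeat strategy. We show that, in closed loop, every state coordinate $x_p$ of a subsystem that is not a sink satisfies
$$
x_p(1)^2\le (c-1)\,x_p(0)^2 .
$$
A method with finite competitive ratio must therefore keep such a coordinate at zero if it starts there, which gives the lower bounds. A method that is never worse than deadbeat has $c=1$, so it \emph{is} deadbeat away from the sinks, which gives the domination results. The upper bound is an application of the Cauchy--Schwarz inequality to the first time-step.

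Several ingredients are taken from~\cite{FLJ}: the strategies, the plants with one or two nonzero entries on which they are tested, and the idea of placing a large entry in a row that a given designer cannot see and comparing with the deadbeat cost (Lemma~3.16 and Theorem~4.1 there). In those two results the initial state is chosen so that it does not excite the large entry, and they give information only about off-diagonal entries of the gain. The new step is to allow every initial state, to count the cost of two time-steps, and to enlarge the downstream input gain together with the entry. This produces the constant $c-1$, and with it the domination results. We also replace the closed-form Riccati solutions of~\cite{FLJ} by explicit comparison gains.

We prove Theorems~3.4, 3.10, 3.13, 3.18, 3.20, and 3.24 and Corollaries~3.19 and~3.21 of~\cite{FLJ} (numbered as in the arXiv version) under their original hypotheses. We also recover its results on design graphs, one of which needs an additional hypothesis; see Remark~\ref{rem:correction}. No result of~\cite{FLJ} is used. The only outside fact we need is the standard solution of the linear quadratic regulator problem, and only when there are sinks.

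Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:plant} proves the inequality and the main theorems, and Section~\ref{sec:design} applies it to general design graphs. Section~\ref{sec:conclusion} concludes. Two routine lemmas are proved in the appendices.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $e_p$ for the $p^{\rm th}$ unit vector, and $\underline{\sigma}$ for the smallest singular value. Graphs are directed, have vertex set $\{1,\dots,q\}$, and may have self-loops. The adjacency matrix $S$ has $s_{ij}=1$ if $(j,i)$ is an edge and $s_{ij}=0$ otherwise. A node is a \emph{sink} if no edge leads from it to another node, and is \emph{isolated} if no edge joins it to another node in either direction. A complete graph includes all self-loops.

The coordinates $1,\dots,n$ are divided into consecutive groups $\I_1,\dots,\I_q$ of sizes $n_1,\dots,n_q\ge1$. For a vector $x$, the symbol $x_p$ is a coordinate and $\ux_i$ is the subvector indexed by $\I_i$. For a matrix $M$, the symbol $M_{ij}$ is a block and $[M]_i=[M_{i1}\;\cdots\;M_{iq}]$ is a block row. We say that $M$ \emph{conforms} to a graph if $M_{ij}=0$ whenever $(j,i)$ is not an edge.

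\section{Design from Local Model Information}\label{sec:setup}
We recall the framework of~\cite{FLJ}.

\subsection{Plants and Controllers}
Fix $\epsilon>0$, a plant graph $G_\p$ with edge set $E_\p$, and a control graph $G_\K$. The set $\p$ consists of the plants $P=(A,B,x_0)$,
$$
x(k+1)=Ax(k)+Bu(k),\qquad x(0)=x_0\in\R^n,
$$
in which $A\in\R^{n\times n}$ conforms to $G_\p$ and $B\in\R^{n\times n}$ is block diagonal with $\underline{\sigma}(B)\ge\epsilon$. The \emph{model} of subsystem $i$ is the pair $([A]_i,B_{ii})$. All proofs below remain valid as written if $B$ is required to be diagonal with entries at least $\epsilon$, as in~\cite[Assumption~2.2]{FLJ}.

A controller is a feedback $u(k)=Kx(k)$ with $K$ in the set $\K$ of matrices that conform to $G_\K$. The following assumption holds throughout.

\begin{assumption}
Every edge of $G_\p$ is an edge of $G_\K$.
\end{assumption}

\subsection{Design Methods}
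A design method $\Gamma$ assigns a gain $\Gamma(A,B)\in\K$ to each admissible pair $(A,B)$. Given a design graph $G_\C$ with edge set $E_\C$, we let $\C$ be the set of methods for which $[\Gamma(A,B)]_i$ depends only on the models of the subsystems $j$ with $(j,i)\in E_\C$. If $E_\C$ consists of exactly the self-loops, the methods in $\C$ are \emph{communication-less}.

\subsection{Performance Metrics}
With the block-diagonal weights normalized to the identity as in~\cite{FLJ}, the cost of a gain $K$ is
$$
J_P(K)=\sum_{k=0}^\infty\big(\|x(k+1)\|^2+\|u(k)\|^2\big)\in[0,\infty].
$$
We abbreviate $J_P(\Gamma(A,B))$ to $J_P(\Gamma)$ and put $J^*_P=\inf_{K\in\K}J_P(K)$. We do not need this infimum to be attained.

\begin{definition}
The competitive ratio of $\Gamma$ is $r_\p(\Gamma)=\sup_{P\in\p}J_P(\Gamma)/J^*_P$, where $0/0=1$. A method $\Gamma$ dominates $\Gamma'$ if $J_P(\Gamma)\le J_P(\Gamma')$ for all $P\in\p$, with strict inequality for some $P$. A method is undominated in $\C$ if no member of $\C$ dominates it.
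\end{definition}

The problem is to find an undominated minimizer of $r_\p$ over $\C$. We set
$$
\rho=1+1/\epsilon^2 .
$$

\section{Effect of the Plant Graph on Performance}\label{sec:plant}

\begin{definition}
The deadbeat strategy is $\GD(A,B)=-B^{-1}A$.
\end{definition}

This strategy is communication-less, and its gain lies in $\K$ because it conforms to $G_\p$. It gives $x(1)=0$, so that
\begin{equation}\label{eq:deadbeat}
J_P(\GD)=\|B^{-1}Ax_0\|^2=\sum_{i=1}^q\big\|B_{ii}^{-1}[A]_ix_0\big\|^2 .
\end{equation}
For an edge $(h,i)\in E_\p$ and \emph{distinct} coordinates $\ell\in\I_h$ and $p\in\I_i$, define the \emph{test plant}
$$
P_{p\ell}=(e_pe_\ell^T,\;\epsilon I,\;e_\ell)\in\p .
$$

\begin{lemma}\label{lem:basic}
{\rm(a)} For every $P\in\p$, we have $J_P(\GD)\le\rho J_P^*$.

{\rm(b)} On $P_{p\ell}$, the gain $-\epsilon A/(1+\epsilon^2)\in\K$ costs $1/(1+\epsilon^2)$, while any gain that gives $x_p(1)=0$ costs at least $1/\epsilon^2$. Hence a method that gives $x_p(1)=0$ on $P_{p\ell}$ has competitive ratio at least $\rho$.
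\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.4]{FLJ}}]\label{thm:deadbeat}
If $G_\p$ has no isolated node, then $r_\p(\GD)=\rho$.
\end{theorem}
\begin{proof}
Some edge joins two distinct nodes, so a test plant exists. Both parts of Lemma~\ref{lem:basic} now apply.
\end{proof}

For a finite $c\ge1$, call $\Gamma$ \emph{$c$-bounded} if $J_P(\Gamma)\le c\,J_P(\GD)$ for all $P\in\p$. Since $J_P^*\le J_P(\GD)$, a method with finite competitive ratio is $c$-bounded with $c=r_\p(\Gamma)$. We will also use the following case of the Cauchy--Schwarz inequality: for real numbers,
\begin{equation}\label{eq:cs}
y=z+\beta v\quad\Longrightarrow\quad y^2+v^2\ge\frac{z^2}{1+\beta^2}.
\end{equation}
The next lemma is the central step of the paper. It holds for every design graph.

\begin{lemma}\label{lem:key}
Let $i\ne j$, $(i,j)\in E_\p$, and $(j,i)\notin E_\C$. If $\Gamma\in\C$ is $c$-bounded, then on every plant $P\in\p$ the closed-loop state satisfies
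\begin{equation}\label{eq:key}
x_p(1)^2\le(c-1)\,x_p(0)^2\qquad\text{for all }p\in\I_i .
\end{equation}
In particular, if $c=1$, then $[\Gamma]_i=[\GD]_i$.
\end{lemma}
\begin{proof}
Fix $P$, $p\in\I_i$, and $m\in\I_j$. For $\beta\ge\epsilon$, form $P'\in\p$ from $P$ by replacing the model of subsystem $j$ with
$$
[A']_j=[\beta^2e_me_p^T]_j,\qquad B'_{jj}=\beta I .
$$
The block row $[\Gamma]_i$ does not depend on this model. Hence $x_p(0)$ and $x_p(1)$ have the same values for $P'$ as for $P$. In the plant $P'$,
$$
x_m(k+1)=\beta^2x_p(k)+\beta u_m(k).
$$
Using~\eqref{eq:cs} at $k=0$ and $k=1$ on the left, and~\eqref{eq:deadbeat} on the right, we obtain
$$
\frac{\beta^4}{1+\beta^2}\big(x_p(0)^2+x_p(1)^2\big)\le J_{P'}(\Gamma)\le c\,J_{P'}(\GD)\le c\,\big(J_P(\GD)+\beta^2x_p(0)^2\big).
$$
Divide by $\beta^2$ and let $\beta\to\infty$. This gives $x_p(0)^2+x_p(1)^2\le c\,x_p(0)^2$, which is~\eqref{eq:key}. If $c=1$, then $\ux_i(1)=([A]_i+B_{ii}[\Gamma(A,B)]_i)x_0$ vanishes for every $x_0$, so $[\Gamma(A,B)]_i=-B_{ii}^{-1}[A]_i$.
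\end{proof}

\begin{corollary}\label{cor:lower}
Let $i\ne j$, $(i,j)\in E_\p$, and $(j,i)\notin E_\C$. If there is an edge $(h,i)\in E_\p$ with $h\ne i$ or $n_i\ge2$, then $r_\p(\Gamma)\ge\rho$ for all $\Gamma\in\C$.
\end{corollary}
\begin{proof}
We may assume that $r_\p(\Gamma)$ is finite. Choose distinct $\ell\in\I_h$ and $p\in\I_i$. On $P_{p\ell}$ we have $x_p(0)=0$, so $x_p(1)=0$ by~\eqref{eq:key}. Now apply Lemma~\ref{lem:basic}(b).
\end{proof}

For the rest of this section, $\C$ is the set of communication-less methods. Lemma~\ref{lem:key} then applies to every node $i$ that is not a sink.

\subsection{First case: no sinks}

\begin{theorem}[{\cite[Theorems 3.10 and 3.13]{FLJ}}]\label{thm:nosink}
Let $G_\p$ have no sink, and let $\Gamma$ be communication-less. Then $r_\p(\Gamma)\ge\rho$. Moreover, if $J_P(\Gamma)\le J_P(\GD)$ for all $P\in\p$, then $\Gamma=\GD$. Thus $\GD$ is an undominated minimizer of the competitive ratio in $\C$.
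\end{theorem}
\begin{proof}
Take any edge $(h,i)$ with $h\ne i$. Since $i$ is not a sink, Corollary~\ref{cor:lower} gives the first claim. The second is Lemma~\ref{lem:key} with $c=1$, applied at every node. Finally, $r_\p(\GD)=\rho$ by Theorem~\ref{thm:deadbeat}.
\end{proof}

\subsection{Second case: one or more sinks}
For each sink $i$, let $X_i$ be the unique positive definite solution of
\begin{equation}\label{eq:riccati}
X_i=I+A_{ii}^TX_iA_{ii}-A_{ii}^TX_iB_{ii}(I+B_{ii}^TX_iB_{ii})^{-1}B_{ii}^TX_iA_{ii},
\end{equation}
and put $W_i=(I+B_{ii}^TX_iB_{ii})^{-1}B_{ii}^TX_i$. Note that $X_i=I$ when $A_{ii}=0$. For the other nodes, put $W_i=B_{ii}^{-1}$. The strategy proposed in~\cite{FLJ} is
$$
\GT(A,B)=-\operatorname{diag}(W_1,\dots,W_q)\,A .
$$
It is communication-less, and its gain conforms to $G_\p$. It is also the best way to complete a gain that is deadbeat away from the sinks.

\begin{lemma}\label{lem:sink}
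Let $P\in\p$, and let $K$ satisfy $[K]_i=-B_{ii}^{-1}[A]_i$ for every node $i$ that is not a sink. Then $J_P(K)\ge J_P(\GT)$, with equality only if $Kx_0=\GT(A,B)x_0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sink}.
\end{proof}

\begin{theorem}[{\cite[Theorems 3.13 and 3.24]{FLJ}}]\label{thm:dom}
Let $G_\p$ have a sink and no isolated node. Then $\GT$ dominates $\GD$. If $\Gamma$ is communication-less and $J_P(\Gamma)\le J_P(\GT)$ for all $P\in\p$, then $\Gamma=\GT$. Thus $\GT$ is undominated in $\C$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:sink} gives $J_P(\GT)\le J_P(\GD)$ for all $P$. Take an edge from another node into a sink. On a corresponding test plant, $\GT(A,B)=-\epsilon A/(1+\epsilon^2)$, so the inequality is strict by Lemma~\ref{lem:basic}(b).

If $J_P(\Gamma)\le J_P(\GT)$ for all $P$, then $\Gamma$ is $1$-bounded. By Lemma~\ref{lem:key}, it is deadbeat at every node that is not a sink. Lemma~\ref{lem:sink} then forces $\Gamma(A,B)x_0=\GT(A,B)x_0$ for all $(A,B,x_0)$.
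\end{proof}

Theorems~\ref{thm:nosink} and~\ref{thm:dom} together show that, in the absence of isolated nodes, $\GD$ is undominated in $\C$ if and only if there is no sink.

It remains to compute competitive ratios. Let $(S_\p)_{11}$ and $(S_\p)_{22}$ be the principal submatrices of the adjacency matrix of $G_\p$ indexed by the non-sinks and by the sinks, respectively. Thus $(S_\p)_{22}\ne0$ means that some sink has a self-loop.

\begin{theorem}[{\cite[Theorems 3.18, 3.20 and Corollaries 3.19, 3.21]{FLJ}}]\label{thm:ratio}
Let $G_\p$ have a sink and no isolated node.
\begin{enumerate}
\item[\rm(a)] If $(S_\p)_{11}$ is not diagonal, or if $(S_\p)_{22}\ne0$ and $G_\K$ is complete, then $r_\p(\Gamma)\ge\rho=r_\p(\GT)$ for every communication-less $\Gamma$.
\item[\rm(b)] If $(S_\p)_{11}\ne0$, then $r_\p(\GT)=\rho$.
\item[\rm(c)] If $(S_\p)_{11}=0$ and $(S_\p)_{22}=0$, then $r_\p(\GT)=1$.
\end{enumerate}
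\end{theorem}
\begin{proof}
Theorems~\ref{thm:deadbeat} and~\ref{thm:dom} give $r_\p(\GT)\le\rho$, so (a) and (b) require only lower bounds.

(a) If $(S_\p)_{11}$ is not diagonal, Corollary~\ref{cor:lower} applies. Suppose instead that a sink $j$ has a self-loop and that $G_\K$ is complete. We may assume that $c=r_\p(\Gamma)$ is finite. Choose an edge $(i,j)$ with $i\ne j$, and coordinates $p\in\I_i$ and $m\in\I_j$. For $s>0$, let $P$ be the plant
$$
A=e_mw^T,\qquad w=s^2e_p+se_m,\qquad B=\epsilon I,\qquad x_0=e_m/s .
$$
Then $w^Tx_0=1$ and $J_P(\GD)=1/\epsilon^2$. Under $\Gamma$, we have $x_p(1)=0$ by~\eqref{eq:key}, and hence $x_m(2)=s\,x_m(1)+\epsilon u_m(1)$. By~\eqref{eq:cs},
$$
s^2x_m(1)^2/(1+\epsilon^2)\le J_P(\Gamma)\le c/\epsilon^2 .
$$
So $x_m(1)=1+\epsilon u_m(0)$ tends to zero as $s\to\infty$, and
$$
J_P(\Gamma)\ge u_m(0)^2\longrightarrow1/\epsilon^2 .
$$
For comparison, let $f=(e_m-e_p/s)/(1+\epsilon^2)$ and $K=(f-e_m)w^T/\epsilon\in\K$. Then $A+BK=fw^T$ and $w^Tf=0$. This gain gives $x(1)=f$, $u(1)=0$, and $x(2)=0$, so
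$$
J_P^*\le\|f\|^2+\|f-e_m\|^2/\epsilon^2\longrightarrow1/(1+\epsilon^2).
$$
The two limits yield $r_\p(\Gamma)\ge\rho$.

(b) By (a), we may assume that a non-sink $i$ has a self-loop. For $p\in\I_i$ and $0<a<1$, take $P=(ae_pe_p^T,\epsilon I,e_p/a)$. Here $\GT$ is deadbeat and costs $1/\epsilon^2$. The gain $-\epsilon A/(1+\epsilon^2)\in\K$ costs $1/(1+\epsilon^2)$ in the first step and multiplies the state by $\lambda=a/(1+\epsilon^2)$ in each step. Summing the geometric series gives $r_\p(\GT)\ge\rho(1-\lambda^2)$. Let $a\to0$.

(c) Every edge now leads from a non-sink to a sink. Thus $[A]_i=0$ at the non-sinks and $X_i=I$ at the sinks, and $\GT(A,B)=-(I+B^TB)^{-1}B^TA$. This gain minimizes $\|x(1)\|^2+\|u(0)\|^2$, the first term of the cost. The resulting $x(1)$ vanishes at the non-sinks, so $Ax(1)=0$ and all later terms are zero. Hence $J_P(\GT)=J_P^*$.
\end{proof}

\section{Effect of the Design Graph on Performance}\label{sec:design}
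We now let $G_\C$ be arbitrary.

\begin{theorem}[{cf.\ \cite[Theorem 4.1 and Corollary 4.3]{FLJ}}]\label{thm:design}
Each of the following conditions implies that $r_\p(\Gamma)\ge\rho$ for all $\Gamma\in\C$.
\begin{enumerate}
\item[\rm(a)] $G_\p$ contains a path $h\to i\to j$ with $h\ne i$, $j\ne i$, and $(j,i)\notin E_\C$.
\item[\rm(b)] $G_\p$ contains a self-loop at $i$ and an edge $(i,j)$ with $j\ne i$, where $n_i\ge2$ and $(j,i)\notin E_\C$.
\item[\rm(c)] $G_\p$ is complete and $G_\C$ is not.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (a) and (b) are Corollary~\ref{cor:lower}. For (c), let $(j,i)\notin E_\C$. If $j\ne i$, apply (a) with $h=j$. If $j=i$, suppose that $r_\p(\Gamma)$ is finite. Then $\Gamma(0,\epsilon I)=0$, because the deadbeat cost is zero for $A=0$ and every $x_0$. For $p\in\I_i$, the block row $[\Gamma]_i$ is therefore also zero at $(e_pe_p^T,\epsilon I)$. Starting from $x_0=e_p$, we get $x_p(k)=1$ for all $k$ and an infinite cost, which is a contradiction.
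\end{proof}

\begin{remark}\label{rem:correction}
Condition (b) is stated in the arXiv version of~\cite{FLJ} without the self-loop, and in that form it is not sufficient. Take $q=2$, $n_1=2$, and $E_\p=\{(1,2)\}$. By Theorem~\ref{thm:ratio}(c), the communication-less method $\GT$ then has ratio one. Parts (a) and (b) show that the original statement is correct whenever some edge ends at $i$. This point does not affect Section~\ref{sec:plant}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For fully-actuated plants whose control graph contains the plant graph, a designer who does not know the model of a downstream subsystem is bound by the one-step inequality~\eqref{eq:key}. The lower bounds on the competitive ratio and the domination theorems of~\cite{FLJ} are short consequences of this fact. The case left open there, in which $(S_\p)_{11}$ is diagonal and nonzero and $(S_\p)_{22}=0$, is not settled here in general. Corollary~\ref{cor:lower} does show that the minimal ratio is $\rho$ if one of the subsystems with a self-loop has order at least two.

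\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
(a) Under any gain $K$, we have $B^{-1}Ax_0=B^{-1}x(1)-u(0)$. By~\eqref{eq:deadbeat} and the Cauchy--Schwarz inequality,
$$
J_P(\GD)\le\big(\|x(1)\|/\epsilon+\|u(0)\|\big)^2\le\rho\,\big(\|x(1)\|^2+\|u(0)\|^2\big)\le\rho\,J_P(K).
$$

(b) The stated gain gives $u(0)=-\epsilon e_p/(1+\epsilon^2)$ and $x(1)=e_p/(1+\epsilon^2)$. Since $Ae_p=0$, all later inputs and states vanish, and the cost is $1/(1+\epsilon^2)$. Under any gain, $x_p(1)=1+\epsilon u_p(0)$. So $x_p(1)=0$ implies a cost of at least $u_p(0)^2=1/\epsilon^2$. The quotient of the two costs is $\rho$.

\section{Proof of Lemma~\ref{lem:sink}}\label{app:sink}
We use the standard solution of the regulator problem~\cite[Ch.~3]{AM}. The pair $(A_{ii},B_{ii})$ is controllable, so~\eqref{eq:riccati} has a unique positive definite solution $X_i$. For the system $\xi(k+1)=A_{ii}\xi(k)+B_{ii}v(k)$, the minimum of $\sum_{k\ge1}(\|\xi(k)\|^2+\|v(k)\|^2)$ over all input sequences is $\xi(1)^TX_i\xi(1)$, and it is attained by $v(k)=-W_iA_{ii}\xi(k)$.

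Under $K$, the non-sinks have zero state for $k\ge1$. Since a sink acts on no other node, $[A]_ix(k)=A_{ii}\ux_i(k)$ for every $i$ and every $k\ge1$. A non-sink $i$ thus contributes $\|B_{ii}^{-1}[A]_ix_0\|^2$ to the cost, under $K$ and under $\GT$ alike. A sink $i$ evolves on its own from time $1$ onward, so it contributes at least $\phi_i(\uu_i(0))$, where
$$
\phi_i(v)=\|v\|^2+\big([A]_ix_0+B_{ii}v\big)^TX_i\big([A]_ix_0+B_{ii}v\big).
$$
This strictly convex quadratic has the unique minimizer $-W_i[A]_ix_0$. The strategy $\GT$ applies that input at time $0$ and $-W_iA_{ii}\ux_i(k)$ afterwards, so under $\GT$ the sink contributes exactly $\min\phi_i$. Summing over the nodes proves the inequality. Equality requires $\uu_i(0)=-W_i[A]_ix_0$ at every sink, and the same identity holds at the other nodes by assumption. Hence equality implies $Kx_0=\GT(A,B)x_0$.

\end{document}
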